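# Complexity Exponent Two for Restarted Dai–Kou Conjugate Gradient Algorithms with Determinant or Measure Function Scaling, for Sufficiently Smooth Nonconvex Functions and Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract** Andrei's algorithm CGSSML combines the truncated Dai–Kou direction with Powell's restart test and the improved Wolfe line search. His convergence theorem states that $\liminf\|g_k\|=0$ when the iterates are bounded. We prove an iteration bound that does not depend on the dimension. There is a very small absolute constant $a>0$ such that, if the iterates and the derivatives of orders $2,\dots,q+1$ are bounded, with $q\ge2$, then a gradient of norm less than $\varepsilon$ is reached in
$$O\big((\varepsilon^{-2}+\varepsilon^{-2-1/q+a})\log(1/\varepsilon)\big)$$
iterations. This holds for the determinant and measure function scalings as they stand, and for the trace scaling with a descent safeguard. For $q\ge1/a$ the bound is $O(\varepsilon^{-2}\log(1/\varepsilon))$. For Wolfe constants $\rho\le1/2$ and $\sigma\ge2/3$, this is optimal for the algorithm up to the logarithm, in the worst case over dimensions and admissible stepsizes. The scaling matters: for $\rho\le1/2$, another positive scaling needs order $\varepsilon^{-2-1/q}$ iterations in the worst case.

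**Keywords** Unconstrained optimization · Conjugate gradient method · Self-scaling · Improved Wolfe line search · Worst-case complexity

**Mathematics Subject Classification** 90C30 · 90C26 · 90C60

## 1 Introduction

Two widely used conjugate gradient codes, those of Hager and Zhang [4] and of Dai and Kou [5], are related to the self-scaling memoryless BFGS method of Perry [2] and Shanno [3]. Dai and Kou select the conjugate gradient direction nearest to the Perry–Shanno direction, which leaves a scaling parameter $\tau_k$ free. Andrei [1] derived three values of $\tau_k$, from the determinant, the trace and the Byrd–Nocedal measure function [6] of the iteration matrix. His algorithm CGSSML uses them with a truncation and with Powell's restart test [7].

The main result for general functions, Theorem 4.2 of [1], asserts that $\liminf\|g_k\|=0$ if the gradient is Lipschitz continuous and the iterates are bounded. Its proof follows the argument by contradiction of Gilbert and Nocedal [8] and gives no rate.

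For strongly convex functions and exact line searches, rates for the classical methods are given by Das Gupta et al. [9]. For nonconvex functions with Lipschitz gradient, bounds of order $\varepsilon^{-2}$ have been obtained by designing restarts or safeguards that control the search direction [10–13]. Accelerated gradient methods do better when the Hessian is Lipschitz continuous [14]. These analyses do not cover CGSSML, whose direction may become almost orthogonal to the gradient without triggering Powell's test.

We show that, for bounded iterates and sufficiently smooth functions, CGSSML nevertheless has the complexity exponent 2 of steepest descent. The algorithm is unchanged for the determinant and measure function scalings. For the trace scaling we add a descent test. The order of smoothness required is an absolute constant, but our value for it exceeds $10^7$ and has not been optimized.

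The main new fact concerns the length of the path. The elementary bound on the distance travelled before the gradient norm falls below $\varepsilon$ is $O(\varepsilon^{-2})$. We improve it to $O(\varepsilon^{-2+a})$ when the third derivatives are bounded. The reason is that, after changing direction, the algorithm cannot begin a long and almost level stretch without first paying much more than $\varepsilon^2$ out of the available decrease of $f$.

Section 2 describes the algorithm. Section 3 bounds the number of iterations in terms of the path length. Section 4 contains the path length estimate and the main result, Theorem 4.2. Section 5 gives lower bounds.

## 2 The Dai–Kou Family and the Algorithm CGSSML

We minimize $f:\mathbb R^n\to\mathbb R$, $n\ge2$, by the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1}$$
where $g_k=\nabla f(x_k)$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The stepsizes $\alpha_k>0$ satisfy
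$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^Td_k+\eta_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{2}$$
where $0<\rho<\sigma<1$ and the numbers $\eta_k\ge0$ are summable. Both the standard Wolfe conditions and the improved Wolfe conditions of [5] imply (2).

**Assumption 2.1** (order $q\ge1$) The iterates lie in a convex set $\Omega$ of diameter at most $D$. The function $f$ is $q+1$ times differentiable near $\Omega$, and $\|\nabla^if\|\le M$ on $\Omega$ for $2\le i\le q+1$, in the multilinear operator norm, with $M\ge1$. Moreover, $f(x_0)-\inf_\Omega f+\sum_k\eta_k\le\Delta$.

The case $q=1$ is the setting of [1, Theorem 4.2]. We use the notation
$$\ell_k=\|s_k\|,\quad u_k=s_k/\ell_k,\quad p_k=-g_k^Tu_k,\quad h_k=y_k/\ell_k,\quad m_k=u_k^Th_k,$$
$$z_k=g_{k+1}^Tu_k=\ell_km_k-p_k,\qquad \gamma_k=\beta_k\|d_k\|.$$
We call $p_k$ the *slope* of step $k$. By (2),
$$(1-\sigma)p_k\le\ell_km_k,\qquad m_k\le\|h_k\|\le M. \tag{3}$$

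The Dai–Kou parameter and its truncation, with $\eta\in[0,1)$, are
$$\beta_k(\tau_k)=\frac{g_{k+1}^Ty_k}{y_k^Td_k}-\Big(\tau_k+\frac{\|y_k\|^2}{y_k^Ts_k}-\frac{y_k^Ts_k}{\|s_k\|^2}\Big)\frac{g_{k+1}^Ts_k}{y_k^Td_k},\qquad 
\beta_k^+=\max\Big\{\beta_k(\tau_k),\eta\frac{g_{k+1}^Td_k}{\|d_k\|^2}\Big\}.$$
The determinant, trace and measure function scalings of [1] are
$$\tau_k^{DE}=m_k,\qquad \tau_k^{TR}=2m_k-\frac{\|h_k\|^2}{m_k},\qquad \tau_k^{FI}=\frac{n-2}{n-1}+\frac{\|h_k\|^2}{(n-1)m_k^2}. \tag{4}$$

**Algorithm CGSSML** Starting from $x_0$ and $d_0=-g_0$, repeat the following while $g_k\ne0$.

1. Find a stepsize satisfying (2), and compute $x_{k+1}$ and $g_{k+1}$.
2. Choose $\tau_k$ and form $d_{k+1}$ with $\beta_k=\beta_k^+$.
3. If $|g_{k+1}^Tg_k|>0.2\|g_{k+1}\|^2$, restart, that is, replace $\beta_k$ by $0$.
4. If the trace scaling was chosen and $g_{k+1}^Td_{k+1}>-\frac12\|g_{k+1}\|^2$, restart.

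Step 4 is our only addition. We make it because $\tau_k^{TR}$ can be negative, and then the descent estimate below does not apply. Further restarts are allowed at any time, which covers the rule $\max\{\beta_k^+,0\}$ of [1].

Our analysis uses only the following properties of the scaling.

**Assumption 2.2** There are constants $c\in(0,1/2]$ and $C_\tau$ such that, for every $k$:

(i) $g_k^Td_k\le-c\|g_k\|^2$;

(ii) $\tau_k\ge0$ or $g_{k+1}^Td_{k+1}\le-\frac12\|g_{k+1}\|^2$;

(iii) $|\tau_k|\le C_\tau/m_k^2$.

**Proposition 2.1** *Under Assumption 2.1, if each $\tau_k$ is one of the values (4), then Assumption 2.2 holds with $c=\min\{1/2,1/M,1-\eta\}$ and $C_\tau=M^3$.*

*Proof* By induction $p_k>0$, so $m_k>0$. Write $h_k=m_k(u_k+w)$ with $w\perp u_k$. If $\beta_k=\beta_k(\tau_k)$, then for any value of $\tau_k$,
$$\gamma_k=z_k+g_{k+1}^Tw-(\tau_k/m_k+\|w\|^2)z_k. \tag{5}$$
Since $|g_{k+1}^Tw|\le\|w\|(\|g_{k+1}\|^2-z_k^2)^{1/2}$, it follows that
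$$\gamma_kz_k\le(1-\tau_k/m_k)z_k^2+\tfrac14(\|g_{k+1}\|^2-z_k^2). \tag{6}$$
Hence $-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2-\gamma_kz_k\ge\min\{3/4,\tau_k/m_k\}\|g_{k+1}\|^2$, which is the estimate of [5, Lemma 2.1]. A truncation gives the factor $1-\eta$, and a restart gives the factor $1$.

The claims now follow from Step 4 and from $\tau_k^{DE}=m_k\le M$, $1\le\tau_k^{FI}\le M^2/m_k^2$ and $|\tau_k^{TR}|\le\|h_k\|^2/m_k$. ■

The proposition also covers the rule of [1] that switches between $\tau_k^{TR}$ and $\tau_k^{FI}$.

## 3 Counting the Iterations by the Length of the Path

In this section and the next, $0<\varepsilon\le1/2$ and $\|g_k\|\ge\varepsilon$ for $0\le k\le N$. The letter $C$ denotes constants depending only on $q,M,D,\Delta,\rho,\sigma,c,C_\tau$. The present section uses only Assumptions 2.1 and 2.2(i), and its constants do not involve $C_\tau$.

An *interval* is a set $I$ of consecutive indices in $\{0,\dots,N-1\}$. Define its *cost* $Q(I)$ and *length* $W(I)$ by
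$$Q_k=p_k\ell_k+\eta_k,\qquad Q(I)=\sum_{k\in I}Q_k,\qquad W(I)=\sum_{k\in I}\ell_k.$$
Summing the first condition in (2) gives $Q(I)\le2\Delta/\rho$.

For $k\ge1$ put $\mu_k=1/\|d_k\|$, $\lambda_k=\mu_k\gamma_{k-1}$ and $\theta_k=\|u_k-u_{k-1}\|$. Then
$$u_k=\lambda_ku_{k-1}-\mu_kg_k,\qquad \mu_k\|g_k\|^2\le p_k/c,\qquad \theta_k\le\frac{4p_k}{c\|g_k\|}. \tag{7}$$
The last estimate follows an idea of [8]. If $\gamma_{k-1}\ge0$, then $|\|d_k\|-\gamma_{k-1}|\le\|g_k\|$, so $\|d_k\|\theta_k\le2\|g_k\|$. Otherwise the truncation gives $|\gamma_{k-1}|\le\|g_k\|$, so $\|d_k\|\theta_k\le2\|d_k\|\le4\|g_k\|$.

By (3), a steepest descent step costs at least $(1-\sigma)\varepsilon^2/M$. If $d_{k+1}\ne-g_{k+1}$, then Step 3 gives
$$|g_{k+1}^Tg_k|\le0.2\|g_{k+1}\|^2,\qquad \|y_k\|\ge\|g_k\|,\qquad g_{k+1}^Ty_k\ge0.8\|g_{k+1}\|^2. \tag{8}$$

The first inequality below is a polygonal form of the classical bound on length by diameter and total curvature [15].

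**Proposition 3.1** *For $I=\{i,\dots,j\}$ and $\Theta=\sum_{k=i+1}^j\theta_k$,*
$$W(I)\le D(1+\Theta),\qquad \Theta\le C(1+Q(I)/\varepsilon^2).$$

*Proof* Summation by parts gives
$$W(I)=u_j^T(x_{j+1}-x_i)-\sum_{k=i+1}^j(u_k-u_{k-1})^T(x_k-x_i),$$
which proves the first inequality. Let $i<k<j$. If (8) holds, then $\ell_k\ge\varepsilon/M$, and (7) gives $\theta_k\le CQ_k/\varepsilon^2$. Otherwise $\theta_k\le2\le CQ_{k+1}/\varepsilon^2$. Finally, $\theta_j\le2$. ■

**Proposition 3.2** *Let $e$ be a unit vector. If $\|y_k\|\ge\|g_k\|$ and $e^Ty_k\ge\|y_k\|/2$ on an interval $I$, then $|I|\le C\log(1/\varepsilon)$.*

*Proof* For $k\in I$, the numbers $\zeta_k=e^Tg_k$ satisfy $|\zeta_k|\le\|y_k\|\le MD$ and $\zeta_{k+1}-\zeta_k\ge\frac12\max\{\varepsilon,|\zeta_k|\}$. While they remain below $-\varepsilon$, their absolute values are at least halved at each step. At most five lie in $[-\varepsilon,\varepsilon]$. After that they grow by a factor of at least $3/2$ per step. ■

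The next proof averages over directions, as Milnor [16] did for total curvature, and then applies Rolle's theorem repeatedly. For smooth curves, compare [17]. Here the corners of the path must also be controlled.

**Theorem 3.1** *Under Assumptions 2.1 and 2.2(i), every interval satisfies*
$$|I|\le C\log(1/\varepsilon)\Big(1+\frac{Q(I)}{\varepsilon^2}+\frac{W(I)}{\varepsilon^{1/q}}\Big).$$

*Proof* Let the integer $n_1\le C\log(1/\varepsilon)$ bound $|I|$ in Proposition 3.2, and let $R=6q+1$. It suffices to find a constant $\kappa>0$ such that an interval of $Rn_1+1$ steps, with cost at most $\kappa\varepsilon^2$ and length $W\le1/2$, has $W\ge\varepsilon^{1/q}/C$.

Take $\kappa<(1-\sigma)/M$. Then (8) holds at every index except possibly the last, which we discard. At the remaining indices,
$$\|h_k\|\ge\varepsilon/W,\qquad \theta_k\le4Q_k\|h_k\|/(c\varepsilon^2)\quad(k\ge1). \tag{9}$$

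*Choice of a direction.* Cut the interval into pieces, starting a new piece as soon as $h_k$ makes an angle greater than $\pi/3$ with the first vector of the current piece. By Proposition 3.2 there are at least $R$ pieces. In each of the first $R$, mark the first index and one index maximizing $\|h_k\|$.

Let $e$ be a uniformly random unit vector in the span of the marked vectors, which has dimension at most $2R$. Two vectors at angle $\psi$ have inner products with $e$ of opposite signs with probability $\psi/\pi$. The number of sign changes of $e^Th_k$ along the $R$ first indices therefore has mean at least $2q$. Since it is at most $6q$, it is at least $q$ with probability at least $1/5$.

For some $b>0$ depending only on $q$, the probability that $|e^Th_k|<b\|h_k\|$ at some marked index is less than $1/5$. Fix $e$ with at least $q$ sign changes and with $|e^Th_k|\ge b\|h_k\|$ at all marked indices.

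Split the marked indices into maximal runs of constant sign. From each of the first $q$ runs, select an index with the largest $\|h_k\|$. If $k<k'$ are consecutive selected indices, then
$$\|h_l\|\le\max\{\|h_k\|,\|h_{k'}\|\}\qquad(k\le l\le k').$$
This is clear for marked $l$. For unmarked $l$, the marked maximizer of its piece lies in $[k,k']$, because a piece has no marked index after its maximizer or strictly between its first index and its maximizer. If also $\kappa\le cb/(8qM)$, then (9) gives
$$2qM\sum_{l=k+1}^{k'}\theta_l\le|e^Th_k|+|e^Th_{k'}|. \tag{10}$$

*Repeated differentiation.* Parametrize the polygonal path by arc length as $x(t)$, with unit tangent $u(t)$. Put
$$\varphi_i(t)=\nabla^{i+1}f(x(t))[e,u(t),\dots,u(t)],\qquad1\le i\le q.$$
Inside an edge, $\varphi_i'=\varphi_{i+1}$ for $i<q$. At the vertex $x_l$, the jump of $\varphi_i$ is at most $qM\theta_l$.

Call an increasing list of non-vertex points *alternating for $\varphi_i$* if the values of $\varphi_i$ alternate in sign and any two neighbours $t<t'$ satisfy $2qM\sum\theta_l\le|\varphi_i(t)|+|\varphi_i(t')|$, where the sum is over the vertices between them. By the mean value theorem, $\varphi_1$ takes the value $e^Th_k$ inside edge $k$. Thus (9) and (10) give an alternating list of $q$ points for $\varphi_1$, with absolute values at least $b\varepsilon/W$.

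Let $t<t'$ be neighbours in an alternating list for $\varphi_i$, $i<q$, and put $V=|\varphi_i(t)|+|\varphi_i(t')|$. The jumps between them total at most $V/2$. Hence at some non-vertex point of $(t,t')$, the function $\varphi_{i+1}$ has the sign of $\varphi_i(t')$ and absolute value at least $V/(2W)\ge V$. These points form an alternating list for $\varphi_{i+1}$ with one point fewer, and the least absolute value is multiplied by at least $1/W$.

After $q-1$ repetitions we obtain $b\varepsilon/W^q\le\sup|\varphi_q|\le M$, as required. ■

By Proposition 3.1 and Theorem 3.1, $N$ is bounded for each $\varepsilon$. This recovers $\liminf\|g_k\|=0$ for $q=1$, for any scaling with sufficient descent. To reach the exponent 2 we need a better estimate of the length.

## 4 Line Search, Path Length and Complexity Analysis

From now on, Assumption 2.1 holds with $q\ge2$, and all of Assumption 2.2 holds. Call an index $k\ge1$ *flat* if $p_k<c\|g_k\|/3$.

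**Proposition 4.1** *For every step,*
$$p_{k+1}\ge m_k^3\|g_{k+1}\|/C,\qquad m_k\ell_k^2\le2Q_k+M\ell_k^3. \tag{11}$$
*If $k$ is flat, then (8) holds at the index $k-1$, and*
$$\tfrac23\le1-\mu_k\|g_k\|\le\lambda_k\le1,\qquad \mu_k\|g_k\|^2\le2p_k,\qquad z_{k-1}\le\tfrac32p_k. \tag{12}$$

*Proof* By (5), (3) and Assumption 2.2(iii), $\|d_{k+1}\|\le C\|g_{k+1}\|/m_k^3$. This also holds after a truncation or a restart. Sufficient descent then gives the first part of (11). The trapezoidal rule gives
$$\eta_k\ge f(x_{k+1})-f(x_k)\ge-p_k\ell_k+\tfrac12m_k\ell_k^2-\tfrac1{12}M\ell_k^3,$$
which implies the second part.

Let $k$ be flat, and write $\gamma=\gamma_{k-1}$ and $z=z_{k-1}$. By (7), $\|d_k\|>3\|g_k\|$. Since always $\gamma\ge-\|g_k\|$, we get $\gamma\ge\|d_k\|-\|g_k\|>2\|g_k\|$. So neither a restart nor a truncation occurred, and the lower bounds on $\lambda_k$ hold.

We claim that $\gamma z\le\frac12\|g_k\|^2$. This is clear if $z\le0$, and it is Assumption 2.2(ii) if $\tau_{k-1}<0$. In the remaining case, descent gives $\gamma z<\|g_k\|^2$. Then $0<z<\|g_k\|/2$, and (6) proves the claim.

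It follows that $\|d_k\|^2=\gamma^2-2\gamma z+\|g_k\|^2\ge\gamma^2$, so $\lambda_k\le1$. The remaining bounds follow from $p_k=\mu_k\|g_k\|^2-\lambda_kz$ and $\lambda_kz\le\frac12\mu_k\|g_k\|^2$. ■

**Conventions.** Put
$$A=\varepsilon^{-a},\qquad \delta=\varepsilon^{10^{-7}},\qquad\text{so that}\quad \varepsilon^{1/10}=\delta^{10^6}.$$
Call an interval *cheap* if $Q(I)\le A\varepsilon^2$.

We write $X\preceq Y$ if $X\le A^{\nu}Y$ for all sufficiently small $\varepsilon$, where the exponent $\nu$ is an absolute constant independent of $a$. The threshold for $\varepsilon$ may depend on $a$ and on the same data as $C$. Thus $C\preceq1$ and $\log(1/\varepsilon)\preceq1$. Only finitely many exponents occur below, and we fix $a>0$ so small that $A^\nu\le\delta^{-1/2}$ for all of them. In particular, $|X|\preceq\delta$ implies $X=o(1)$ uniformly as $\varepsilon\to0$.

In Proposition 4.2 and in the proof of Theorem 4.1, we replace $x$ by $x/\varepsilon$ and $f$ by $f/\varepsilon^2$, while $Q$ and $W$ keep their original meaning. Then $\|g_k\|\ge1$, the quantities $u_k,h_k,m_k$ are unchanged, and the Hessian has Lipschitz constant $M\varepsilon$. Relations (3), (7), (8), (12) and the first part of (11) keep their form. On a cheap interval,
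$$\sum p_k\ell_k\le A,\qquad m_k\ell_k^2\le2A+M\varepsilon\ell_k^3.$$

If $p_k\ge\varepsilon^{1/10}$ throughout a cheap interval $I$, then $\ell_k\le A\varepsilon^{-1/10}$ and $W(I)\le|I|A\varepsilon^{9/10}$. Inserting this into Theorem 3.1 with $q=2$ gives
$$|I|\preceq1,\qquad W(I)\preceq\varepsilon^{9/10}. \tag{13}$$

The central estimate says that the slope cannot collapse within a cheap interval.

**Proposition 4.2** *Let $\varepsilon$ be sufficiently small and let $I$ be cheap. If $j\in I$ and $p_j\ge\delta$, then $p_k\ge\varepsilon^{1/10}$ for all $k\in I$ with $k\ge j$.*

*Proof* Suppose not, and let $J+1$ be the first index after $j$ with slope less than $\varepsilon^{1/10}$. Increasing $j$ if necessary, we may assume that $p_k<\delta$ for $j<k\le J+1$. These indices are flat, so (8) holds on $[j,J]$.

By (13), the interval $[j,J]$ has $\preceq1$ elements. Estimates written with $\preceq$ may therefore be summed over it. Let $H$ be the Hessian at $x_j$. For $j\le k\le J$,
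$$\frac{\|g_k\|}{\|h_k\|}\le\ell_k\le\frac A{p_k}\preceq\varepsilon^{-1/10},\qquad \|h_k-Hu_k\|\preceq\varepsilon^{9/10},\qquad |u_k^THu_k|\preceq\ell_k^{-2}. \tag{14}$$
Also, $m_k\ge(1-\sigma)p_k^2/A$ by (3). Hence (11) gives
$$p_k^6\preceq p_{k+1},\qquad\text{and in particular}\qquad p_J^6\preceq\delta^{10^6}. \tag{15}$$
For $j<k\le J$, relations (7) and (14) give
$$\|h_k-h_{k-1}\|\preceq p_k/\|g_k\|+\varepsilon^{9/10}. \tag{16}$$
For these $k$, each of $\theta_k$, $\mu_k$ and $1-\lambda_k$ is $\preceq\delta$. Consequently $\sum\mu_k\le1/2$, $\prod\lambda_k\ge1/2$, and the vectors $u_j,\dots,u_J$ have positive inner products.

Steps 1–4 show that $\|h_k\|$ cannot become very small. Step 5 deduces the same for $p_k$.

*Step 1. Once the gradient is large, $h_k$ barely changes.* Put $G=\delta^{-2}$. We have $\|g_j\|\le M\ell_j\preceq\delta^{-1}$, so $\|g_j\|\le G$. Let $J_1\le J$ be maximal such that $\|g_k\|\le G$ on $[j,J_1]$.

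Suppose that $J_1<k\le J$, $\|g_k\|>G$ and $\|g_k\|\ge\|g_{k-1}\|$. The last two conditions hold for $k=J_1+1$ if $J_1<J$. By (14) and (16), $\|h_k-h_{k-1}\|\preceq\delta\|h_k\|$. By (8), the cosine of the angle between $g_k$ and $y_{k-1}$ is at least $0.4$. Hence $g_k^Ty_k>0$ and $\|g_{k+1}\|>\|g_k\|$. By induction this argument applies to every $k\in(J_1,J]$, so
$$\|h_k\|\ge\tfrac12\|h_{J_1}\|\qquad(J_1<k\le J). \tag{17}$$

*Step 2. A bound for an earlier slope.* For $j\le i\le K\le J_1$, put
$$S=S(i,K)=\max_{i\le k\le K}(-g_k^Tu_K)>0.$$
Since $\lambda_k\le1$, (7) gives $u_k^Tu_K\le u_{k-1}^Tu_K+\mu_kS$ for $i<k\le K$. Summing yields $\|u_K-u_i\|^2\le S$, and therefore
$$p_i\le S+G\sqrt S. \tag{18}$$
To estimate $S$ we use the following consequence of (14):
$$|g_{l+1}^Tu_K-g_l^Tu_K|\preceq\ell_l|u_l^THu_K|+\varepsilon^{4/5}\qquad(j\le l<K). \tag{19}$$

*Step 3. A maximum principle for negative curvature.* Let $|H|=(H^2)^{1/2}$ and $B=(|H|-H)/2$. Then $B$ is positive semidefinite and $HB=-B^2$. We claim that
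$$u_k^TBu_k\preceq\|h_i\|+\|h_K\|+\varepsilon^{4/5}\qquad(j\le i\le k\le K\le J). \tag{20}$$

Set $v_k=u_k/(\lambda_{j+1}\cdots\lambda_k)$. Then $1\le\|v_k\|\le2$ and $v_k=v_{k-1}-\mu_k'g_k$, with $0<\mu_k'\le2\mu_k$. Put $b_k=v_k^TBv_k$ and
$$\psi_k=(b_k-b_{k-1})/\mu_k'=-g_k^TB(v_k+v_{k-1}).$$
A direct calculation gives
$$\psi_{k+1}-\psi_k=-2y_k^TBv_k+\mu_k'g_k^TBg_k+\mu_{k+1}'g_{k+1}^TBg_{k+1}.$$
The last two terms are nonnegative. The first differs from $2\ell_ku_k^TB^2v_k\ge0$ by an amount $\preceq\varepsilon^{4/5}$. Thus $\psi_k$ is nondecreasing up to a total error $e_0\preceq\varepsilon^{4/5}$.

Let $i<k<K$. If $\psi_k\le0$, then $b_k\le b_i+e_0$. If $\psi_k>0$, then $b_k\le b_K+e_0$. Since $u^TBu\le\|Hu\|$ for unit vectors $u$, (20) follows.

*Step 4. A lower bound for $\|h_k\|$.* Suppose that $\|h_K\|\le\delta^{62}$ for some $K\in[j,J_1]$. Let $i\in[j,K]$ be the first index with $\|h_i\|\le\delta^{52}$. Since $|H|=H+2B$, relations (14) and (20) give
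$$u_l^T|H|u_l\preceq\ell_l^{-2}+\delta^{52}\qquad(i\le l\le K).$$

Fix $k\in[i,K]$, and let $K'\in[k,K]$ be the first index with $\|h_{K'}\|\le\delta^{24}$. For $k\le l<K'$ we have $\ell_l\le2G/\|h_l\|\le2\delta^{-26}$, and hence $\ell_l^2\,u_l^T|H|u_l\preceq1$. On the other hand $\ell_{K'}\ge\delta^{-24}$, so $u_{K'}^T|H|u_{K'}\preceq\delta^{48}$ and $p_{K'}\preceq\delta^{24}$. The Cauchy–Schwarz inequality gives
$$\ell_l|u_l^THu_{K'}|\le\ell_l(u_l^T|H|u_l)^{1/2}(u_{K'}^T|H|u_{K'})^{1/2}\preceq\delta^{24}.$$
By (19), $S(k,K')\preceq\delta^{24}$. By (18), $p_k\preceq\delta^{10}$.

This holds for every $k\in[i,K]$. For these $k$, (7) gives $\|u_k-u_K\|\preceq\delta^{10}$, and so
$$-g_k^Tu_K\le p_k+G\|u_k-u_K\|\preceq\delta^8.$$
For $j\le l<i$ we have $\ell_l\le2\delta^{-54}$, while $\|Hu_K\|\preceq\delta^{62}$. Hence (19) extends the bound to $S(j,K)\preceq\delta^8$. Now (18) gives $p_j\preceq\delta^2$, contrary to $p_j\ge\delta$. Together with (17), this proves
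$$\|h_k\|\ge\tfrac12\delta^{62}\qquad(j\le k\le J). \tag{21}$$

*Step 5. A lower bound for the slope.* Let $j'\le J$ be the last index with $p_{j'}\ge\delta^{63}$, and now put $i=j'+2$. By (15), $i<J$ and
$$\delta^{2268}\preceq p_i. \tag{22}$$
For $j'<k\le J$, both $\|h_k-h_{k-1}\|$ and $\mu_k\|g_k\|$ are $\preceq\delta^{63}$. By (21),
$$\|h_k-h_J\|=o(\|h_J\|)\quad(j'\le k\le J),\qquad \mu_k\|g_k\|=o(\|h_J\|)\quad(j'<k\le J). \tag{23}$$

The gradients thus move almost along a line, and Powell's test forces them to grow. Indeed, for $j'<k\le J$ we have $g_k^Ty_{k-1}>0$, so $g_k^Ty_k\ge-o(1)\|g_k\|\|y_k\|$. The inequality $0.2\|g_{k+1}\|^2\ge\|g_k\|^2+g_k^Ty_k$ from (8) then excludes $\|g_{k+1}\|<2\|g_k\|$.

For $i\le k\le J$, the angle between $g_k$ and $y_{k-1}$ is therefore at most $30^\circ$. Hence both $y_k$ and $g_{k+1}=g_k+y_k$ make angles of at most $31^\circ$ with $g_k$. Using (8) again, we obtain
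$$\|g_{k+1}\|\ge4\|g_k\|,\qquad \|g_k\|\le\|y_k\|\le\|g_{k+1}\|\qquad(i\le k\le J).$$

Define
$$r_k=\|g_k\|/\|h_J\|,\qquad \xi_k=\mu_k\|g_k\|^2,\qquad E_k=p_k+\tfrac13r_km_k.$$
Let $i<k\le J$. Then $r_{k-1}\le r_k/4$ and $\ell_{k-1}\le(1+o(1))r_k$. Also $\xi_k\le2p_k$ by (12).

Since $\varepsilon^{1/5}\preceq m_l$ on $[j,J]$, (14) gives $u_l^THu_l=(1+o(1))m_l$ there. Evaluating the quadratic form of $H$ at $\lambda_ku_{k-1}=u_k+\mu_kg_k$ and using (23), we find
$$r_km_{k-1}\le(1+o(1))(r_km_k+2\xi_k).$$
Moreover, the identity $p_k=\xi_k-\lambda_kz_{k-1}$ can be written as
$$p_{k-1}=\ell_{k-1}m_{k-1}+(p_k-\xi_k)/\lambda_k.$$
Combining these relations gives
$$E_{k-1}\le p_k-\xi_k+\tfrac{13}{12}(r_km_k+2\xi_k)+o(E_k)\le\big(\tfrac{10}3+o(1)\big)E_k\le\tfrac72E_k.$$

At the last index, $r_J\le\ell_J$. By (12), $\ell_Jm_J\le p_J+\frac32p_{J+1}\le\frac52p_J$, so $E_J\le2p_J$. With $T=J-i$, it follows that
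$$p_J\ge\tfrac12(2/7)^Tp_i,\qquad A\ge r_Jp_J\ge\frac{(8/7)^Tp_i}{2M},$$
where we used $r_J\ge4^T/M$. Since $(8/7)^{10}>7/2$, the second inequality gives $(7/2)^T\preceq p_i^{-10}$. The first then gives $p_i^{11}\preceq p_J$. By (22), $\delta^{149688}\preceq p_J^6$, which contradicts (15). ■

**Theorem 4.1** *There is an absolute constant $a>0$ with the following property. If Assumption 2.1 holds with $q\ge2$, Assumption 2.2 holds, and $\|g_k\|\ge\varepsilon$ for $0\le k\le N$, where $0<\varepsilon\le1/2$, then*
$$\sum_{k=0}^{N-1}\|x_{k+1}-x_k\|\le C\varepsilon^{-2+a}.$$

*Proof* By Proposition 3.1 we may assume that $\varepsilon$ is small. We first show that every cheap interval has length at most $C$.

By Proposition 4.2 and (13), the part beginning at the first index with $p_k\ge\delta$, if there is one, has length at most $1$. Consider the part before it, on which $p_k<\delta$, and discard its last step, which contributes at most $D$ to the length. On the remaining interval $I'$, (8) holds. By (7) and Proposition 3.1, it suffices to show that $\sum_{k\in I'}p_k\le2$.

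The steps with $\ell_k\ge A$ contribute at most $1$ to this sum. Call the other steps *short*. They satisfy $\|h_k\|>1/A$. Since
$$\|h_k-h_{k-1}\|\le M\theta_k+M\varepsilon(\ell_k+\ell_{k-1}),$$
Proposition 3.1 bounds the total variation of $h_k$ on $I'$ by $CA$.

Starting at the first short step $k$, take the longest stretch on which $\|h_l-h_k\|\le1/(2A)$. Repeat from the first short step after that stretch. Every stretch except the last, together with the increment that ends it, uses at least $1/(2A)$ of the variation. So there are at most $CA^2$ stretches. By Proposition 3.2, each has at most $C\log(1/\varepsilon)$ steps. Hence there are $\preceq1$ short steps, and their slopes sum to $\preceq\delta$. This proves the bound for cheap intervals.

Now partition $\{0,\dots,N-1\}$ into groups, each consisting of a maximal cheap interval, possibly empty, and the following step, if there is one. Each group has length at most $C$. Each group except the last costs more than $A\varepsilon^2=\varepsilon^{2-a}$. Since the total cost is at most $2\Delta/\rho$, the result follows. ■

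**Theorem 4.2** *Let $a$ be the absolute constant of Theorem 4.1. Suppose that Assumption 2.1 holds with $q\ge2$. Let CGSSML use the line search (2) and the scalings (4), or any scalings satisfying Assumption 2.2. Then, for $0<\varepsilon\le1/2$, the first index $N(\varepsilon)$ with $\|g_k\|<\varepsilon$ satisfies*
$$N(\varepsilon)\le C\big(\varepsilon^{-2}+\varepsilon^{-2-1/q+a}\big)\log(1/\varepsilon),$$
*where $C$ does not depend on the dimension. In particular, if $q\ge1/a$, then*
$$N(\varepsilon)=O\big(\varepsilon^{-2}\log(1/\varepsilon)\big),\qquad \min_{0\le j\le k}\|g_j\|=O\big(\sqrt{(\log k)/k}\,\big).$$

*Proof* By Proposition 2.1, Assumption 2.2 holds in either case. For any $N<N(\varepsilon)$, apply Theorem 3.1 to $I=\{0,\dots,N-1\}$, using $Q(I)\le2\Delta/\rho$ and Theorem 4.1. The last estimate follows by taking $\varepsilon$ to be a large constant multiple of $\sqrt{(\log k)/k}$. ■

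## 5 Worst-Case Examples and Comparisons

As in Cartis, Gould and Toint [18], we prescribe a trajectory and fit a function to it. The stepsizes below satisfy the standard Wolfe conditions, and hence also the improved ones. They are admissible stepsizes, but need not be those returned by a particular line search routine. The dimension grows as $\varepsilon$ decreases.

Fix a smooth function $\chi(x)=\chi_0(\|x\|^2)$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Its derivative bounds do not depend on the dimension. Let $e_0,e_1,\dots$ be orthonormal vectors.

In both examples $f$ is supported in the ball of radius $2$ about the origin, and $f(x_0)<0$. Any continuation with standard Wolfe steps therefore stays in this ball.

**Theorem 5.1** *Let $\rho\le1/2$, $\sigma\ge2/3$ and $q\ge1$. For all small $\varepsilon$ there is a run of CGSSML, independent of the scaling, that satisfies Assumption 2.1 with constants depending only on $q$ and has $N(\varepsilon)\ge\varepsilon^{-2}/C$.*

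The values $\rho=10^{-4}$ and $\sigma=0.8$ reported in [1] are included.

*Proof* Let $b=\varepsilon/\sqrt2$, and let $v_0,v_1,\dots$ be orthonormal and orthogonal to all $e_j$. Put $X_0=e_0$ and $X_{j+1}=e_{j+1}-bv_j$. Let $U_j$ be the unit vector pointing from $X_j$ to $e_{j+1}$, so that $U_j\perp v_j$. Define
$$f(x)=\sum_{0\le j\le1/\varepsilon}\chi(4(x-X_j))\Big[-1-3\varepsilon j-\varepsilon U_j^T(x-X_j)+\tfrac12\big(v_j^T(x-X_j)+b\big)^2\Big].$$
The supports are disjoint, so $f$ and each of its derivatives are bounded independently of $\varepsilon$.

From $X_j$, take $2\lfloor1/(100\varepsilon)\rfloor$ steepest descent steps with $\alpha=2$, and then one with $\alpha=1$. These points stay where the cutoff equals $1$. The gradients alternate between $-\varepsilon U_j\pm bv_j$ and end at $-\varepsilon U_j$. One more steepest descent step, of length less than $2$, leads to $X_{j+1}$.

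For the three kinds of step, the values of $g_{k+1}^Tg_k$ are $\varepsilon^2/2$, $\varepsilon^2$ and $(-1/2+o(1))\varepsilon^2$. The decreases of $f$ are $2\varepsilon^2$, $5\varepsilon^2/4$ and at least $\varepsilon$. The squared gradient norm is $\varepsilon^2$ at the start of the long step and $3\varepsilon^2/2$ elsewhere.

Hence the Wolfe conditions hold, and Powell's test restarts the algorithm at every iteration. The run has at least $\varepsilon^{-2}/C$ steps, all with gradient norm at least $\varepsilon$. ■

The second example shows that Theorem 4.2 fails, for every $q\ge2$, without the growth condition on the scaling.

**Theorem 5.2** *Let $\rho\le1/2$, $q\ge1$ and $\tau_k=1/(y_k^Ts_k)$. For all small $\varepsilon$ there is a run of CGSSML that satisfies Assumptions 2.1 and 2.2(i)–(ii), with constants independent of $\varepsilon$, and has $N(\varepsilon)\ge\varepsilon^{-2-1/q}/C$.*

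*Proof* Under Assumption 2.1 we have $\tau_k/m_k=(\ell_km_k)^{-2}\ge(MD)^{-2}$. So Assumption 2.2(i)–(ii) follows from (6).

Put $\omega=\varepsilon^{1/q}$ and $T=\lfloor1/(100\omega)\rfloor$. We construct $\lfloor\varepsilon^{-2}\rfloor$ stages, starting from $X_0=e_0$.

*The trajectory.* Stage $j$ begins with a steepest descent step at $x^0=X_j=e_j+O(\sqrt\varepsilon)$. Let $U$ be the unit vector pointing from $X_j$ to $e_{j+1}$. Let $v_1,\dots,v_{T-1}$ be new orthonormal vectors, orthogonal to all earlier vectors and to every $e_i$. Put $v_T=e_{j+2}$, which has not yet been used. Prescribe
$$g^0=-\varepsilon U,\qquad x^1=x^0+\varepsilon U,\qquad g^1=-\varepsilon^2U+\varepsilon v_1,\qquad g^i=\varepsilon v_i\quad(2\le i\le T).$$

The first step satisfies the second Wolfe condition and causes no restart, since $(g^1)^Tg^0=\varepsilon^3$. It has $m=1-\varepsilon$, $z=-\varepsilon^2$ and $\tau=1/(\varepsilon^2(1-\varepsilon))$. Thus (5) gives $\gamma=1+O(\varepsilon)$, and
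$$d^1=(1+O(\varepsilon))U-\varepsilon v_1,\qquad -(g^1)^Td^1=(2+O(\varepsilon))\varepsilon^2.$$

For $2\le i\le T$, the gradient $g^i$ is orthogonal to both $g^{i-1}$ and $d^{i-1}$. Hence the second Wolfe condition holds, there is no restart, and $\beta=\varepsilon^2/(-(g^{i-1})^Td^{i-1})$. Therefore
$$d^i=(\tfrac12+O(\varepsilon))d^1-\varepsilon(v_2+\dots+v_i),\qquad -(g^i)^Td^i=\varepsilon^2.$$
For $1\le i\le T$, the unit directions are thus $U+O(\sqrt\varepsilon)$ and the slopes are $p^i=O(\varepsilon^2)$.

Choose $\ell^1=1/\sqrt2$ and $\ell^i=\omega$ for $2\le i<T$. Choose $\ell^T$ so that the stage has total length $\|e_{j+1}-X_j\|$. The endpoint is then $X_{j+1}=e_{j+1}+O(\sqrt\varepsilon)$, uniformly in $j$.

The gradient prescribed there by the next stage is $-\varepsilon(e_{j+2}-e_{j+1})/\sqrt2+o(\varepsilon)$. Its inner product with the last direction is positive, so the second Wolfe condition holds. Its inner product with the preceding gradient $\varepsilon e_{j+2}$ is $(-1/\sqrt2+o(1))\varepsilon^2$, so Powell's test restarts the algorithm.

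*The function.* Starting from $f(X_0)=-1$, prescribe in each stage
$$f^1=f^0-\tfrac12\varepsilon^2(1+\varepsilon),\qquad f^{i+1}=f^i-p^i\ell^i\quad(1\le i\le T).$$
The first Wolfe condition holds. Each stage lowers the value by $O(\varepsilon^2)$, so all values are $O(1)$.

With $H=(1-\varepsilon)UU^T+Uv_1^T+v_1U^T$, let $f$ be the sum over all stages of
$$\chi(4(x-x^0))\Big[f^0+(g^0)^T(x-x^0)+\tfrac12(x-x^0)^TH(x-x^0)\Big]+f^2\chi(4(x-x^2))$$
$$+\sum_{i=2}^T\chi\big(4(x-x^i)/\omega\big)\Big[f^i-f^2+(g^i)^T(x-x^i)\Big].$$
The supports of radius $1/4$ are centred near the points $e_j$ and $(e_j+e_{j+1})/2$, so they are disjoint. The supports of radius $\omega/4$ are also disjoint, and they lie where $\chi(4(x-x^2))=1$. Hence $f$ has the prescribed values and gradients at $x^0,\dots,x^T$ in every stage.

Since $|f^i-f^2|=O(\varepsilon^2)=O(\varepsilon\omega)$, the derivative of order $r$ of each small term is $O(\varepsilon\omega^{1-r})$. This is $O(1)$ for $r\le q+1$, so Assumption 2.1 holds with constants depending only on $q$. Every stage but the last contributes $T+1$ iterations with gradient norm at least $\varepsilon$. ■

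## 6 Conclusions

For bounded iterates and bounded derivatives up to a sufficiently high absolute order, CGSSML reaches a gradient of norm less than $\varepsilon$ in $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations, independently of the dimension. This holds for the determinant scaling, the measure function scaling and the safeguarded trace scaling. For $\rho\le1/2$ and $\sigma\ge2/3$, the exponent 2 cannot be lowered. The result depends on the growth of the scaling parameter: sufficient descent and Powell's test alone allow the exponent $2+1/q$.

We have not determined whether the logarithm can be removed, what the least order of smoothness giving the exponent 2 is, or whether the result holds without Powell's test.

## References

1. Andrei, N.: Conjugate gradient algorithms closest to self-scaling memoryless BFGS method based on clustering the eigenvalues of the self-scaling memoryless BFGS iteration matrix or on minimizing the Byrd-Nocedal measure function with different Wolfe line searches for unconstrained optimization. Technical Report No. 2/2019, Bucharest (2019)
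2. Perry, A.: A class of conjugate gradient algorithms with a two step variable metric memory. Discussion Paper 269, Northwestern University (1977)
3. Shanno, D.F.: Conjugate gradient methods with inexact searches. Math. Oper. Res. **3**, 244–256 (1978)
4. Hager, W.W., Zhang, H.: A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J. Optim. **16**, 170–192 (2005)
5. Dai, Y.H., Kou, C.X.: A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. SIAM J. Optim. **23**, 296–320 (2013)
6. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)
7. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Math. Program. **12**, 241–254 (1977)
8. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. **2**, 21–42 (1992)
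9. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
10. Chan–Renous-Legoubin, R., Royer, C.W.: A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO J. Comput. Optim. **10**, 100044 (2022)
11. Neumaier, A., Kimiaei, M., Azmi, B.: Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. Optimization Online (2022)
12. Kimiaei, M., Babaie-Kafaki, S.: Safeguarded learning-assisted nonlinear conjugate gradient methods. arXiv:2611.25707 (2026)
13. Mohammad, H., Muhammad, M.S., Mohammed, K., Choi, H.: A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration. arXiv:2612.02940 (2026)
14. Li, H., Lin, Z.: Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. International Conference on Machine Learning (2022)
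15. Fáry, I.: Sur certaines inégalités géométriques. Acta Sci. Math. (Szeged) **12**, 117–124 (1950)
16. Milnor, J.W.: On the total curvature of knots. Ann. of Math. **52**, 248–257 (1950)
17. Khovanskii, A., Yakovenko, S.: Generalized Rolle theorem in $\mathbb R^n$ and $\mathbb C$. J. Dynam. Control Systems **2**, 103–123 (1996)
18. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833–2852 (2010)
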